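# Undecidability of BFGS convergence on a coercive polynomial, for exact and bisection Wolfe line searches

Claude

*Autonomous unpublished manuscript*

**Abstract** The BFGS method is known to fail on some non-convex functions, including polynomials. We show that no algorithm can recognize the failures. Fix either the exact (global) line search or the bisection Wolfe line search with arbitrary admissible constants, and assume exact arithmetic. For every two-counter machine we construct a coercive polynomial in 14 variables, with real algebraic coefficients, on which BFGS simulates the machine. The input is encoded in the starting point and the initial matrix. If the machine halts, the iterates converge to the unique global minimizer. Otherwise they remain bounded and every gradient has norm at least one. Hence, for each of these line searches, there is a single polynomial on which convergence is undecidable and on which the convergent runs obey no computable iteration bound. With the exact line search, the result extends to the positive definite Broyden family.

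**Keywords** Unconstrained optimization · BFGS method · Global convergence · Polynomial objective · Undecidability

**Mathematics Subject Classification** 90C53 · 90C26 · 03D35

## 1 Introduction

Let $f$ be a smooth function to be minimized, and write $g_k=\nabla f(x_k)$. Given $x_1$ and a positive definite matrix $B_1$, the BFGS method computes

$$d_k=-B_k^{-1}g_k,\qquad s_k=\alpha_kd_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k,$$

$$B_{k+1}=B_k-\frac{g_kg_k^T}{g_k^TB_k^{-1}g_k}+\frac{y_ky_k^T}{s_k^Ty_k}.\tag{1.1}$$

For constants $0<c_1<c_2<1$, the Wolfe conditions are

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2\,g_k^Ts_k.\tag{1.2}$$

We consider two standard choices of the stepsize.

**(E)** *Exact search.* The stepsize is a global minimizer of $f(x_k+\alpha d_k)$ over $\alpha\ge0$.

**(W)** *Bisection Wolfe search* (see Lewis and Overton [8]). The first trial is $\alpha=1$. A trial is *long* if it violates the first condition in (1.2), *short* if it violates only the second, and is otherwise accepted. Trials are doubled until a long one occurs. After that, each trial is the midpoint between the largest short trial (or zero) and the smallest long trial.

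Powell [16] proved that BFGS with Wolfe steps converges on uniformly convex functions. For non-convex functions, Powell [17], Dai [4] and Mascarenhas [11] found runs that fail. Dai [5] then gave a polynomial example in four variables, with unit steps and convex line search functions. That polynomial is unbounded below. Mascarenhas [12] obtained bounded level sets with a non-polynomial function. More recently, Diao [6] treated all Wolfe constants by an example with unbounded iterates, and Liu et al. [10] showed that DFP can fail even on uniformly convex functions.

These examples raise the question of which non-convex problems BFGS does solve. Dai's polynomial suggests a precise form of the question, since a polynomial problem has a finite description. Coercivity, convexity and the location of stationary points are all decidable for polynomials, by quantifier elimination [3]. Moreover, on a coercive polynomial, steepest descent and the cautious BFGS method of Li and Fukushima [9] always achieve $\liminf\|g_k\|=0$ with Wolfe steps. One might therefore hope for a convergence criterion for unmodified BFGS on this class. We prove that no effective criterion exists.

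A *two-counter machine* is a finite program acting on two integers $m_1,m_2$. An instruction adds $-1$, $0$ or $1$ to a counter, or branches according to whether a counter is zero, or halts. There is one such machine whose set of halting inputs $m\in\mathbb N^2$ is undecidable (Minsky [13]).

**Theorem 1.1** *Fix the line search (E), or (W) with any $0<c_1<c_2<1$. For every two-counter machine there is a coercive polynomial $f$ on $\mathbb R^{14}$, with real algebraic coefficients and a unique global minimizer $x^*$, with the following property. From an input $m$ one can compute a point $x_1$ and a positive definite matrix $B_1$, with algebraic entries, such that:*

*(a) if the machine halts on $m$, the BFGS iterates converge to $x^*$ or terminate there;*

*(b) otherwise the iterates form a bounded infinite sequence with $\|g_k\|\ge1$ for all $k$;*

*(c) if the machine executes at least $K$ instructions, then $\|g_k\|\ge1$ for $k\le K$.*

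*For (E), every line minimizer in these runs is unique, and every Broyden-family update that preserves positive definiteness gives the same iterates.*

**Corollary 1.2** *For each of these line searches there is a coercive polynomial $f$ on $\mathbb R^{14}$ such that:*

*(i) no algorithm decides, from algebraic data $(x_1,B_1)$, whether $\liminf\|g_k\|=0$;*

*(ii) no computable function of $(x_1,B_1)$ bounds, for all convergent runs, the first index with $\|g_k\|<1$.*

*The question in (i) is also undecidable when $x_1=0$ and $B_1=I$, and the input is a coercive polynomial in 14 variables of a certain fixed degree with algebraic coefficients.*

*Proof* Apply the theorem to Minsky's machine. Parts (a) and (b) give (i). By (c), a bound as in (ii) would bound the running time on halting inputs, and so decide halting. For the last assertion use $f(x_1+B_1^{-1/2}x)$, since the method and both line searches are affine invariant. □

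The scaling symmetry used below, in which some variables and some gradient components decay while the others persist, comes from [5, 11, 12, 17]. Simulating machines by dynamical systems is an established route to undecidability [2, 14], and irrational rotations serve as counters in [1]. The difficulty here is that the dynamics cannot be chosen freely. Only $f$ is at our disposal, while (1.1) accumulates information from all earlier steps.

The construction has four stages.

1. We show that suitable gradients steer a decomposition of the BFGS matrix exactly to a prescribed target (Sects. 2.1 and 2.2).
2. We use this to rescale or rotate single variables, and so to implement each instruction by finitely many steps (Sects. 2.3 and 2.4).
3. We interpolate all scaled and rotated copies of these steps by one polynomial (Sect. 3.1).
4. We check that the line search selects them (Sects. 3.2 and 3.3).

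Limitations of the result are discussed in Sect. 4.

## 2 Programming the steps and gradients

In this section there is no objective function yet, and gradients are vectors that we choose. Write

$$x=(u,v,w,z_1,z_2)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^2\times\mathbb C^2\times\mathbb C^2=\mathbb R^{14}.$$

We call $u$ the *label* of $x$. For $\sigma>0$ and $|\omega_1|=|\omega_2|=1$, define

$$S(\sigma,\omega_1,\omega_2)\,x=(u,\ \sigma v,\ \sqrt\sigma\,w,\ \omega_1z_1,\ \omega_2z_2).$$

The transformation

$$(x,g,B)\longmapsto(Sx,\ \sigma S^{-T}g,\ \sigma S^{-T}BS^{-1})\tag{2.1}$$

maps BFGS steps to BFGS steps with the same stepsizes, and it preserves the $v$-part of $g$.

If $f(Sx)=\sigma f(x)$ for all $S$, differentiation in $\sigma$ gives

$$f(x)=g^TDx,\qquad Dx:=(0,v,w/2,0,0).$$

We therefore call $g^TDx$ the *value* of the pair $(x,g)$. Values must decrease along our steps.

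Counter $j$ will be stored as $\omega_j=\zeta^{m_j}$, where $\zeta=(3+4i)/5$. Since $(3+4i)^m\equiv3+4i\pmod 5$ for $m\ge1$,

$$|\operatorname{Im}\zeta^m|\ge5^{-|m|}\qquad(m\ne0).\tag{2.2}$$

We call the four complex components of $(z_1,z_2)$ *registers*. At any time, each register and its gradient component lie on a chosen real line through the origin. This leaves $n=10$ *active* coordinates. The matrix $B$ is the direct sum of an active block and four positive numbers, one for each direction normal to a register's line. The update (1.1) preserves this structure and these four numbers. Sects. 2.1 and 2.2 concern the active coordinates only.

### 2.1 Frames and sweeps

A *frame* consists of a nonzero vector $g$ and $n-1$ lines $\mathbb Rb_2,\dots,\mathbb Rb_n$ that together span $\mathbb R^n$. A pair $(g,B)$ *has* this frame if

$$B=\beta_1gg^T+\sum_{j\ge2}\beta_jb_jb_j^T\qquad\text{for some weights }\beta_j>0.$$

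The lines spanned by the dual basis are the *axes* of the frame. The axis dual to $g$ is the *leading* axis. It contains the search direction, whatever the weights are.

Take a step $s$ in that direction, and call $T=-g^Ts>0$ its *length*. Choose the next gradient $g_+$ on one of the lines $\mathbb Rb_j$. Then $g_+^Ts=0$ and $s^Ty=T$, so (1.1) replaces $\beta_1gg^T$ by $yy^T/T$ and changes nothing else.

A *sweep* does this $n-1$ times, using each line of the initial frame once, in any order. Denote its gradients by $g_1=g,g_2,\dots,g_n$ and their dual basis by $e_1,\dots,e_n$. By induction, the $j$th step is

$$s_j=T_jp_j,\qquad p_j=-(e_1+\dots+e_j),\tag{2.3}$$

with arbitrary $T_j>0$. The resulting frame consists of $g_n$ and the lines of $y_j=g_{j+1}-g_j$, where $y_j$ has weight $1/T_j$. Its axes are spanned by $p_1,\dots,p_n$, and $p_n$ is leading.

A matrix has many frames. We use the identity

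$$\varepsilon(b+b')(b+b')^T+(b-\varepsilon b')(b-\varepsilon b')^T=(1+\varepsilon)(bb^T+\varepsilon b'b'^T),\qquad\varepsilon>0.\tag{2.4}$$

Let $b,b'$ be any nonzero vectors on the lines of $y_2,y_5$. For a suitable ratio $T_5/T_2$, (2.4) allows us to replace these two lines by those of $b+b'$ and $b-\varepsilon b'$, without changing $B$. We call this an *exchange*.

A *chain* is a finite sequence of sweeps, possibly with exchanges between them. Its gradients and directions do not depend on the initial weights or on the lengths. Only the lengths in positions 2 and 5 of a sweep are ever constrained.

### 2.2 Connecting two frames

If all lengths are small, a chain hardly moves $x$, and its values are close to $g^TX$, where $X=Dx$. We call a frame an *$X$-frame* if $g^TX>0$ and none of its lines is orthogonal to $X$.

A frame is *regular* if:

- $g$ and all its lines have nonzero $v$-parts;
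- the $u$-parts of its axes are nonzero and pairwise non-parallel, except possibly for one parallel pair of non-leading axes.

We write $a\mathcal F$ for the frame $\mathcal F$ with its gradient multiplied by $a$. "Generic" means outside a proper algebraic subset.

**Lemma 2.1** *Let $\mathcal F_0,\mathcal F_0'$ be $X$-frames, and fix an order of the lines of $\mathcal F_0'$. There are $a_0>0$ and neighborhoods of these frames with the following property. Let $\mathcal F,\mathcal F'$ be regular frames in the neighborhoods, with any exceptional pair of $\mathcal F'$ in positions 2 and 5. Let $\Theta$ be a finite set of lines in $\mathbb R^2$ that contains the $u$-part neither of the leading axis of $\mathcal F$ nor of a non-leading axis of $\mathcal F'$. Then for every $a\in(0,a_0]$ there is a chain from $\mathcal F$ to $a\mathcal F'$ such that:*

*(i) $g^TX$ is positive and strictly decreasing, and all gradients have nonzero $v$-parts;*

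*(ii) in each sweep, $p_i$ and $p_j$ have non-parallel $u$-parts whenever $0<|i-j|\le2$;*

*(iii) no step has its $u$-part on a line of $\Theta$.*

*The last sweep produces the lines in the given order. The number of steps does not depend on $\mathcal F$, $\mathcal F'$ or $a$.*

*Proof* We build one part of the chain forward from $\mathcal F$ and another backward from $a\mathcal F'$, and show that they can meet.

*Step 1: sweeps reach open sets.* Keep a vector $b_i$ on each of the $n$ lines, including that of $g$. A step from $g=\lambda b_i$ to $g_+=c\lambda b_j$ replaces $b_i$ by $b_i-cb_j$. We call $c$ its *ratio*. Thus sweeps act by products of elementary matrices.

Every element of $SL_n(\mathbb R)$ is a product of boundedly many elementary matrices. Take a sequence of sweeps that runs through all ordered pairs $(i,j)$ sufficiently many times. If zero ratios are allowed, the product map is onto $SL_n(\mathbb R)$, even without the first and last steps. By Sard's theorem this polynomial map has full rank somewhere, and hence generically.

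As the last ratio $c$ tends to zero, varying $\log|c|$ changes $\log\|g\|$ at rate one and the lines at rate $O(c)$. So the map from the ratios to the final frame, including the size of $g$, is generically a submersion. Undoing a step applies the inverse matrix and divides the coefficient $\lambda$ by $c$. The same conclusion therefore holds for the initial frame when the final frame is fixed.

*Step 2: the two parts overlap.* A sweep ending at an $X$-frame can be constructed backward. Choose $y_j$ on the given lines with $y_j^TX<0$, and put $g_j=g_{j+1}-y_j$. The numbers $g_j^TX$ are positive and decreasing, and the initial frame is again an $X$-frame.

Apply this repeatedly to $\mathcal F_0'$, along a sequence as in Step 1, with generic ratios. By the inverse function theorem, there is a nonempty open set $\mathcal O$ of $X$-frames with the following property. For every $\mathcal F'$ near $\mathcal F_0'$, the backward map covers $\mathcal O$ submersively, using ratios for which $g^TX$ decreases. For the target $a\mathcal F'$, it covers $a\mathcal O$.

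In the forward direction, a sweep with very small ratios of suitable signs keeps $g^TX$ positive and decreasing. It changes the $n$ lines arbitrarily little, and it moves the gradient to any chosen other line. Next, take $b=\mu b_j$, $b'=b_i$ and $\varepsilon\to0$ in an exchange. This shows that each operation $b_i\leftarrow b_i+\mu b_j$ is a limit of two such sweeps followed by an exchange. These operations connect any two systems of $n$ independent lines. After a small perturbation of the numbers $\mu$, no intermediate line is orthogonal to $X$.

We can therefore go from $\mathcal F_0$ arbitrarily close to the lines of a member of $\mathcal O$. Append a sequence as in Step 1, with very small ratios, ending on the correct gradient line. Reducing the last ratio gives every sufficiently small positive value of $g^TX$ without spoiling the approximation. By continuity, there is $a_0>0$ such that this forward part reaches $a\mathcal O$ for all $a\le a_0$ and all $\mathcal F$ near $\mathcal F_0$.

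*Step 3: general position.* Fix $\mathcal F,\mathcal F'$ and $a$. The remaining requirements say that finitely many rational functions of the parameters are nonzero. We check that they can be met in each part separately. Here all directions refer to $u$-parts.

In a forward sweep, $p_j=p_{j-1}-e_j$, and $e_2,\dots,e_n$ can be rescaled freely. Since $e_2$ is not parallel to $p_1$, the direction of $p_2$ can avoid any finite set, including the direction of $e_3$. Continuing in this way, we make all the $p_j$ pairwise non-parallel and keep them off $\Theta$. Generic rescaling also gives each $y_j$ a nonzero $v$-part. An exchange replaces two axes $e,e'$ by $\varepsilon e+e'$ and $e-e'$, and generic $\mu$ preserves regularity.

In a backward sweep, the earlier axes are $p_1$ and $p_{j-1}-p_j$, and $p_1,\dots,p_{n-1}$ can be rescaled. Consecutive $p_j$ are non-parallel, so the direction of each difference can avoid any finite set. The gradients $g_j$ generically have nonzero $v$-parts.

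Thus the forward parts meeting all requirements reach a nonempty open subset of $a\mathcal O$, and the backward parts meeting all requirements start from a dense subset of $a\mathcal O$. These two sets intersect. □

The uniformity of $a_0$ is essential. It will let us rescale a variable by an arbitrarily small factor while the value drops only by a fixed factor.

### 2.3 Switching a coordinate

Let $\rho$ be an active coordinate other than $u_1,u_2$, and consider a point with $\rho=0$. Write $e_\rho$ for the gradient of this coordinate. Choose a generic basis $g,b,b_3,\dots,b_{n-1}$ of the vectors with zero $\rho$-component, such that $g^TX>0$. Let $\mathcal P_\varepsilon$ be the frame with gradient $g$ and lines

$$b+e_\rho,\qquad b-\varepsilon e_\rho,\qquad b_3,\dots,b_{n-1}.$$

This is an $X$-frame for every $\varepsilon\ge0$. It is regular for $\varepsilon>0$, the first two lines giving the exceptional pair. Here we use that $v$ has two components. The $u$-directions of its axes do not depend on $\varepsilon>0$.

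Suppose that a chain ends at a multiple of $\mathcal P_\varepsilon$. By (2.4), the lengths $T_2,T_5$ of its last sweep can be chosen so that the exceptional pair contributes

$$\beta\,(bb^T+\varepsilon e_\rho e_\rho^T)$$

to $B$. Here $\beta>0$ is arbitrary, and the two lengths are proportional to $1/\beta$.

Now $\rho$ is decoupled in $B$, with diagonal entry $\beta\varepsilon$, and both $\rho$ and its gradient component vanish. We may replace $\rho$ by any coordinate $\hat\rho$ with these properties. If the diagonal entry of $\hat\rho$ is $\beta\hat\varepsilon$, then by (2.4) the new active block has the same multiple of $\mathcal P_{\hat\varepsilon}$ as a frame. This *switch* changes only our description of $(x,g,B)$.

Fix $t\in(0,1)$, and suppose that the four normal entries of $B$ equal $\Omega$. We use the following switches.

| Old coordinate | New coordinate | $\beta$ | $\varepsilon$ | $\hat\varepsilon$ |
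|---|---|---|---|---|
| $v_i$ | $v_i/t$ | $\Omega$ | $1$ | $t^2$ |
| $w_i$ | $w_i/\sqrt t$ | $\Omega$ | $1$ | $t$ |
| register along $\mathbb R$ | register along $i\mathbb R$ | $\Omega$ | $t$ | $1$ |
| register along $i\mathbb R$ | register along any line | $t\Omega$ | $1$ | $1$ |

The third switch leaves the entry $t\Omega$ in the real direction. At the fourth, $B$ therefore equals $t\Omega I$ on the register's plane, which is why any line may be chosen. Twelve switches thus rescale $v$ and $w$, rotate all four registers as desired, and leave the normal entries equal to $t\Omega$.

### 2.4 Assembling the instructions

By inserting idle instructions, we may assume that at most two transitions enter each instruction. A *node* is a pair $(x,g)$.

Each instruction $q$ will have an *anchor* node $(x_q,g_q)$ with real registers, and a frame $\mathcal F_q$ with gradient $g_q$. We call $B$ *standard at $q$* if its active block has this frame and its normal entries equal $\Omega$.

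**Proposition 2.2** *There are $t\in(0,1/25]$, $\Omega>0$, anchors, and a finite path of nodes for each transition, with the following properties.*

*(i) Suppose that $q\to q'$ adds $(\delta_1,\delta_2)$ to the counters. From the anchor of $q$, with any standard matrix, its path consists of BFGS steps with $g_+^Ts=0$. The path ends at the image, under (2.1) with $S=S(t,\zeta^{\delta_1},\zeta^{\delta_2})$, of the anchor of $q'$ and a standard matrix that depends only on the transition. We identify this last node with that anchor.*

*(ii) The two paths of a test agree up to a node and leave it along the same ray. On these two branching steps the registers are real and positive, and the endpoint on the zero branch has the smaller value. A halting instruction has a path whose last step changes only $u$. We may assume there is just one halting instruction, and we call its final label $u_0$.*

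*(iii) At each node, $g$ has nonzero $v$-part and the Hermitian products $g_{z_j}^*z_j$ are real. Along each step, $w,z_1,z_2$ are nonzero.*

*(iv) For a step of length $T$, put $\psi(\theta)=g^TD(x+\theta s)$ on $[0,1]$. The value $\varphi_+$ at its end is positive, and*

$$\min\psi\ \ge\ T+\max\{\varphi_+,\ \tfrac12\max\psi\}.\tag{2.5}$$

*(v) Nodes have distinct labels. The line through the labels of a step contains no other node label, except the alternative endpoint of a branching step.*

*Proof* Each path consists of tiny chains, located near points called *centers*, which are joined by single *connecting steps*.

*Centers.* In the active coordinates, choose one center for each anchor and twelve centers for the switches of each transition. Between consecutive centers of these kinds, insert plain centers, so that the displacements include ten linearly independent non-branching ones.

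For a test, put the first plain centers of its two paths on a common ray from the anchor. After the halting anchor, put one center that differs from it only in $u$. All coordinates other than $u$ are positive, except that a switched coordinate is zero at its switch. Subject to these conditions the centers are generic. For a center $c$, let $\Theta_c$ consist of the directions from its label to the labels of the other centers.

*Connecting steps.* Let $s$ be the displacement arriving at $c$. Choose an arrival frame $(g;b_2,\dots,b_n)$ in which $s$ is the dual vector of $b_2$, and with $g^TDc>0$. At the preceding center, use the departure frame

$$(g-b_2;\ g,b_3,\dots,b_n).$$

The step $s$ has length one and takes the departure frame to the arrival frame. If a second displacement arrives at $c$, make it dual to $b_3$ and treat it likewise. For the two branches of a test, use the same arrival frame.

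Distinct displacements arriving at one center have independent $u$-parts. The duality conditions can therefore be met by adjusting only the $u$-parts of $g$ and the $b_j$. Choose $g$ so that the zero branch of a test has the smaller value. Then choose $b_2$ with $b_2^TDx=-\Lambda$ along the step, and likewise $b_3$ where needed. For large $\Lambda$, (2.5) holds strictly.

After a generic perturbation, all arrival and departure frames are regular, have no exceptional pair, and are $X$-frames at their centers. They also meet the conditions of Lemma 2.1 for $\Theta_c$. The generic switch frames meet those conditions too.

*Chains.* At each center that has a departure frame, join the arrival frame to a multiple of it by Lemma 2.1. At a switch center use two chains, one before the switch and one after.

Only the switch frames depend on $t$, and they converge to $X$-frames as $t\to0$. So one constant $a_0$ serves all chains for all small $t$. Use $a=a_0$ in every chain except the last one of each transition. In that last chain, choose $a$ so that the product of the factors along the transition is $t$. This is allowed when $t$ is small.

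At the end of the transition, the gradient in the new active coordinates is $tg_{q'}$, and the normal entries are $t\Omega$. This is the transformation required in (i). The initial active weights have disappeared after two sweeps.

*Lengths.* Take $\Omega$ large and all other lengths within chains small. Place each anchor and each switch node exactly at its center. The chains cause small displacements, which we cancel exactly by adjusting the lengths of the ten independent connecting steps. No frame changes.

As the lengths within chains tend to zero, (2.5) holds strictly in the limit, by Lemma 2.1(i). This proves (i)–(iv).

*Labels.* By Lemma 2.1(iii) and the choice of centers, the label line of a step stays away from all centers except those at which the step, or its alternative branch, starts or ends.

Consider another node at one of these centers. Its offset from the line is a sum of contributions from consecutive steps, beginning with a step adjacent to the given one. Adjacent steps have non-parallel $u$-parts, so a sum with one term is nonzero. In a longer sum, either the adjacent step has a free length, or it is in position 2 or 5. In the second case the next step in the sum has a free length and, by Lemma 2.1(ii), a nonzero coefficient. Generic free lengths therefore make all these offsets nonzero. This proves (v). □

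For an input $m$, fix a standard matrix at the first instruction. Define $(x_1,B_1)$ by applying (2.1) to that anchor and matrix, with

$$S=S\big(\sigma_0\,25^{-m_1-m_2},\ \zeta^{m_1},\ \zeta^{m_2}\big).\tag{2.6}$$

The rational constant $\sigma_0\in(0,1]$ is chosen below. As long as the iterates follow the paths of the machine's computation, each instruction multiplies $\sigma$ by $t\le1/25$. Hence

$$\sigma\le\sigma_0\,25^{-|m_1|-|m_2|}\tag{2.7}$$

for the current counters.

## 3 Building the polynomial

### 3.1 Interpolating all copies of the nodes

Let $\nu$ run over the nodes other than the final halting point. Each has a point $(u_\nu,v_\nu,w_\nu,A_1,A_2)$, a gradient $(g_u,g_v,g_w,G_1,G_2)$ and a value $\varphi_\nu>0$. Define the linear functions

$$r=\frac{w_\nu^Tw}{\|w_\nu\|^2},\qquad\eta_j=\frac{A_j^*z_j}{\|A_j\|^2}.$$

Let $\Delta(x)$ be the real vector with blocks

$$u-u_\nu,\qquad v-r^2v_\nu,\qquad w-rw_\nu,\qquad z_j-\eta_jA_j,\qquad|\eta_j|^2-1,$$

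and let $h(x)$ have the corresponding blocks

$$r^2g_u,\qquad g_v,\qquad rg_w,\qquad r^2\eta_jG_j,\qquad\tfrac12r^2G_j^*A_j.$$

For $M\ge1$, put

$$F_\nu=\varphi_\nu r^2+h^T\Delta+M(1+\|h\|^2)\|\Delta\|^2.$$

This polynomial is invariant under the rotations $z_j\mapsto\omega_jz_j$. It is coercive, because

$$F_\nu\ge\varphi_\nu r^2+M\|\Delta\|^2-\frac1{4M}.\tag{3.1}$$

At $Sx_\nu$ we have $r=\sqrt\sigma$, $\eta_j=\omega_j$ and $\Delta=0$. In the differential of $F_\nu$ there, the coefficient of $dr$ is

$$r\,(2\varphi_\nu-2g_v^Tv_\nu-g_w^Tw_\nu)=0.$$

The terms in $d\eta_j$ cancel because $G_j^*A_j$ is real. Therefore

$$F_\nu(Sx_\nu)=\sigma\varphi_\nu,\qquad\nabla F_\nu(Sx_\nu)=\sigma S^{-T}g_\nu.\tag{3.2}$$

We combine these polynomials using the labels. For each label, including $u_0$, choose a polynomial $Q_\nu(u)$ that equals one there, with zero gradient, and vanishes at the other labels. Put $P_\nu=Q_\nu^2$ and

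$$W(u)=(1+\|u\|^2)^d\,\|u-u_0\|^2\prod_\nu\|u-u_\nu\|^2,$$

where $d$ is so large that $W$ grows faster than $P_0$ and every $P_\nu$.

Write $x=(u,x')$, and choose $R$ with $R\ge2+\|x'\|^2$ at the final halting point. *Mark* the endpoint of the zero branching step of each test. For a marked node, let $a_\nu(x)$ be the first register of the tested counter. Define

$$\tilde f=\sum_\nu P_\nu F_\nu+P_0\,(\|x'\|^2-R)+W\,(K+\|x'\|^2),$$

$$f=\tilde f+\sum_{\nu\text{ marked}}P_\nu\,(\operatorname{Im}a_\nu)^2.\tag{3.3}$$

**Lemma 3.1** *Choose $M$ sufficiently large, then $\delta>0$ sufficiently small, then $K$ sufficiently large. The following hold.*

*(i) The identities (3.2) hold for $\tilde f$. They hold for $f$ at unmarked nodes, and at marked nodes when the tested $\omega_j$ equals one.*

*(ii) $f$ is coercive, and $\tilde f\ge1$ whenever $\|u\|$ is large enough.*

*(iii) If $v=w=0$ and $\|u-u_0\|\ge\delta$, then $\tilde f\ge KW/2$.*

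*(iv) The set $\{f\le-1\}$ lies in a compact convex set on which $\nabla^2f$ is positive definite. It contains every copy, with $\sigma\le1$, of the final halting point.*

*Proof* Part (i) holds because $W$ and the other $P_\mu$ vanish to second order at $u_\nu$, while $P_\nu=1+O(\|u-u_\nu\|^2)$.

Choose $M$ so that $\sum_\nu P_\nu/(4M)\le\frac12+W$. By (3.1),

$$f\ge\tilde f\ge-\tfrac12+(K-1)W+P_0(\|x'\|^2-R).\tag{3.4}$$

This tends to infinity with $\|u\|$, uniformly in $x'$. For bounded $u$, the nonnegative coefficients $P_\nu,P_0,W$ have a sum bounded away from zero. Each multiplies a function that is bounded below and coercive in $x'$. This proves (ii).

For large $K$, we have $RP_0\le KW/2$ whenever $\|u-u_0\|\ge\delta$. If $v=w=0$, then $h^T\Delta=0$, so every $F_\nu$ is nonnegative. This proves (iii).

Also, (3.4) now places $\{f\le-1\}$ in the set

$$\mathcal C=\{\|u-u_0\|\le\delta,\ \|x'\|^2\le R\}.$$

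At $u=u_0$, the $x'$-block of $\nabla^2f$ is $2I$, and this block does not involve $K$. For small $\delta$, it is therefore at least $I$ on $\mathcal C$, and $\nabla_u^2W$ is positive definite there. Increasing $K$ makes the full Hessian positive definite on $\mathcal C$. Finally, $f\le-2$ at the copies of the halting point. □

In particular, $f$ has a unique global minimizer $x^*$.

We use Powell's theorem in the following form [16], [15, Theorem 6.5]. *If the initial level set of a $C^2$ function is convex, and the Hessian is uniformly positive definite and bounded on it, then BFGS with Wolfe steps converges to the minimizer from any positive definite matrix.*

On such a level set, exact steps satisfy (1.2) for suitable constants. So for both line searches, a run that enters $\{f\le-1\}$ converges to $x^*$ or terminates there.

### 3.2 The exact line search

Choose $\delta$ smaller than the distance from $u_0$ to the label line of every step other than the final halting step. For one of these steps, put

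$$\Psi(\theta)=\tilde f\big(S(x+\theta s)\big),\qquad\theta\ge0.$$

This is a polynomial in $\theta$ and $\sqrt\sigma$, independent of $\omega_1,\omega_2$. By Lemma 3.1(ii), $\Psi\ge1$ outside a bounded interval that does not depend on $\sigma$.

At $\sigma=0$, Lemma 3.1(iii) and Proposition 2.2(v) show that $\Psi$ is positive except at the nodes on the ray. At those nodes it vanishes and has positive second derivative. There are only finitely many steps. Hence for all sufficiently small $\sigma$, the function $\Psi$ is uniformly convex on fixed small intervals around these nodes, and it exceeds a fixed positive number elsewhere.

At the starting node, $\Psi(0)=\sigma\varphi$ and $\Psi'(0)=-\sigma T$. Thus $\Psi\ge\sigma\varphi-O(\sigma^2)$ on the first interval. At an endpoint, $\Psi'=0$ and $\Psi=\sigma\varphi_+\le\sigma(\varphi-T)$, by (2.5).

For a non-branching step, the endpoint is therefore the unique global minimizer of $\Psi$. Since $f\ge\tilde f$, with equality at that endpoint, it is also the unique minimizer of $f$ on the ray.

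At a branch there are two cases.

- If $m_j=0$, then $f=\tilde f$ at both endpoints. The marked endpoint has the smaller value and is selected.
- If $m_j\ne0$, then (2.2) and (3.3) give $f\ge c\,25^{-|m_j|}$ on the marked endpoint's interval, with a fixed $c>0$. By (2.7), this exceeds the value at the other endpoint when $\sigma_0$ is small. The other endpoint is selected.

By induction, the run started at (2.6) follows the computation of the machine. On the final halting ray, $f$ takes a value at most $-2$. Its minimizer on that ray lies in $\{f\le-1\}$ and is unique by Lemma 3.1(iv), as are all later line minimizers. This proves (a).

Before that step, the $v$-parts of the gradients belong to a fixed finite set of nonzero vectors. Multiplying $f$ and $B_1$ by one constant gives $\|g_k\|\ge1$. The iterates are bounded because $f$ is coercive and decreases along the run. This proves (b) and (c).

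After an exact step, any Broyden update differs from (1.1) by a multiple of $g_{k+1}g_{k+1}^T$. Provided that positive definiteness is preserved, this changes neither the next search ray nor the sum of the first two terms in the next update (1.1). So the iterates coincide, as in Dixon's theorem [7].

Finally, once the number of nodes is fixed, the data in Proposition 2.2 are subject to a first-order condition over the reals with rational coefficients. By Tarski's transfer principle [3], they can be taken algebraic. So can the polynomials $Q_\nu$, and the remaining constants can be taken rational. Formula (2.6) is then computable. This completes the proof for (E).

### 3.3 The bisection line search

Search (W) reaches any prescribed positive dyadic rational in finitely many trials, provided that all smaller trials are short and all larger trials are long. We split each step into seven collinear steps with dyadic stepsizes, and add nodes that produce these verdicts.

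*Subdividing a step.* Fix numbers $\gamma_1,\dots,\gamma_6$ in $(0,\min\{c_2,\frac12\})$ whose five consecutive differences are distinct, and let $\kappa$ be their product. Each subdivided step will multiply the gradient by an extra factor $\kappa$.

To compensate, consider a transition with $N$ steps. In the proof of Proposition 2.2, make the product of the factors $a$ equal to $t\kappa^{-N}$ instead of $t$. This is possible for small $t$, since $N$ does not depend on $t$.

Fix the initial standard matrix. Choose $\xi\in(0,1)$ transcendental over the field generated by all the data so far. We will arrange that all matrices at the original nodes are divided by $\xi$.

Consider an original step $(x,g)\to(x+s,g_+)$ of length $T$. Its actual initial gradient is now $\lambda g$, where $\lambda$ is a power of $\kappa$. Take substeps $\theta_1s,\dots,\theta_7s$, with

$$\theta_i>0,\qquad\sum_i\theta_i=1,\qquad\theta_7=\lambda\kappa\xi.$$

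At the end of substep $i\le6$, multiply the gradient by $\gamma_i$. At the end of the seventh, prescribe the gradient $\lambda\kappa g_+$.

The first six updates change only the weight of the current gradient's line. The seventh replaces that term by

$$\frac{(\lambda\kappa)^2yy^T}{\lambda\kappa\,\theta_7T}=\frac{yy^T}{\xi T},\qquad y=g_+-g.$$

The original matrices are therefore reproduced, divided by $\xi$. By (2.5), each substep decreases the value by at least its own length. Thus every substep satisfies (1.2).

*Making the stepsizes dyadic.* The first search direction is $\xi\ell s$, where $\ell>0$ belongs to the field of the original data. Take $\alpha_1=2^{-j}$ with $j$ large, so that $\theta_1=2^{-j}\xi\ell$.

At most three standard matrices occur at an anchor, so a step has at most three possible values of $\ell$. We subdivide it separately for each class of these values modulo powers of two. Within one class we choose the exponents $j$ to give the same $\theta_1$.

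A branching step has only one search direction, because it follows at least two sweeps. There we use $\alpha_1=2^{-j}$ on the zero branch and $\alpha_1=2^{-j-1}$ on the other. The marked node is now the first new node of the zero branch.

The secant equation gives the other stepsizes:

$$\alpha_{i+1}=\frac{\theta_{i+1}(1-\gamma_i)}{\theta_i\gamma_i},\qquad\text{equivalently}\qquad\gamma_i=\frac{\theta_{i+1}}{\theta_{i+1}+\alpha_{i+1}\theta_i}.$$

Regard the $\gamma_i$ as functions of the stepsizes and of $(\theta_2,\dots,\theta_6)$, whose sum is fixed. We must preserve the equation $\Gamma:=\sum\log\gamma_i=\log\kappa$. Its derivatives are

$$\frac{\partial\Gamma}{\partial\theta_i}=\frac{\gamma_i-\gamma_{i-1}}{\theta_i},\qquad2\le i\le6.\tag{3.5}$$

These five numbers are distinct at the chosen $\gamma_i$ when $\theta_2=\dots=\theta_6$. By the implicit function theorem, we may move $\alpha_2,\dots,\alpha_7$ to nearby dyadic numbers and retain a three-dimensional analytic family of solutions $(\theta_2,\dots,\theta_6)$.

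*Separating the trials.* There are now finitely many intended trials. A trial of substep $i$ has position

$$\theta_1+\dots+\theta_{i-1}+\tau\theta_i$$

along $s$, with a fixed rational $\tau>0$.

Suppose that a linear function of $\theta_2,\dots,\theta_6$ is constant on our family. Its coefficient vector is then a combination of $(1,\dots,1)$ and the vector (3.5), so its five entries are all equal or all distinct. A trial position, or a difference of two, has at most four distinct coefficients.

It follows that the trial positions of substeps $2,\dots,6$, and their pairwise differences, are nonconstant. The only exception is the accepted position $1-\theta_7$. By a choice of solution, the movable positions can therefore be kept apart from one another and from any finite set. Different subdivisions have independent parameters.

The remaining positions are

$$2^{-i}\xi\ell,\qquad1-\lambda\kappa\xi,\qquad1+(\tau-1)\lambda\kappa\xi.$$

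Apart from the endpoint $\tau=1$, they are transcendental over the original data. They therefore avoid the original nodes and all crossings of distinct label lines. The possible coincidences among them are the intended common first-substep trials, a common starting node of the seventh substep, and trials from that common node. These receive consistent verdicts, except for the marked trial, whose verdict is meant to depend on the counter.

*Producing the verdicts.* Make each short trial a node. To obtain its gradient, add to the substep's initial gradient an active vector orthogonal to $s$. Choose this vector so that the trial has the same value as the intended accepted node. This is possible because $s$ has nonzero $u$-part, while $Dx$ is nonzero and has zero $u$-part. Such a trial satisfies the first condition in (1.2) and violates the second.

Construct (3.3) from the enlarged set of nodes, with $\delta$ smaller than the distance from $u_0$ to every other trial label. For small $\sigma_0$, the verdicts are as follows.

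- Short and accepted trials behave as intended, by Lemma 3.1(i).
- At an unmarked long trial we have $W>0$. By Lemma 3.1(iii), its function value stays above a positive constant as $\sigma\to0$, so the trial is long.
- The marked trial is accepted if the tested counter is zero. Otherwise it is long, by (2.2) and (2.7), and the search continues to the other branch.
- At the final halting point, $f\le-2$ and $\nabla_uf=0$. Since that step changes only $u$, the point is accepted.

The run therefore follows the machine, and (a)–(c) follow as in Sect. 3.2.

With the dyadic stepsizes fixed, the nodes and trials are subject to finitely many algebraic equations and inequalities. The dependence on $c_2$ can be replaced by a rational bound, and the decrease obtained is sufficient for every $c_1<1$. Transcendence of $\xi$ was used only to secure finitely many of the inequalities. Tarski's principle again provides algebraic data. This completes the proof of Theorem 1.1. □

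## 4 Concluding remarks

Earlier counterexamples show that BFGS can fail. Theorem 1.1 shows that, for the two line searches considered, its failures on coercive polynomials admit no effective classification. Any algorithmically checkable condition on the polynomial and the initial data that guarantees convergence must miss some convergent runs. The theorem extends to every dimension above 14, by adding squares of new variables that start at zero.

The result has several restrictions. It concerns exact arithmetic and specially prepared initial data, and we make no claim of stability under rounding. The degree and coefficients of $f$ are not estimated. The polynomials used for (E) and (W) are different.

Unlike those in Dai's example [5], our line search functions are not convex, and the steps cross barriers of $f$. The construction therefore says nothing about the search that takes the first local minimizer, for which Powell [18] proved convergence in two variables under bounded level sets. Nor does it cover searches that choose trials by interpolation. Whether convergence is decidable for those searches, and the least dimension in which Corollary 1.2 holds, are not settled here.

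## References

1. Ambainis, A., Watrous, J.: Two-way finite automata with quantum and classical states. Theor. Comput. Sci. **287**, 299–311 (2002)
2. Blondel, V.D., Bournez, O., Koiran, P., Tsitsiklis, J.N.: The stability of saturated linear dynamical systems is undecidable. J. Comput. Syst. Sci. **62**, 442–462 (2001)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
4. Dai, Y.H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**, 693–701 (2002)
5. Dai, Y.H.: A perfect example for the BFGS method. Math. Program. **138**, 501–530 (2013)
6. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
7. Dixon, L.C.W.: Quasi-Newton algorithms generate identical points. Math. Program. **2**, 383–387 (1972)
8. Lewis, A.S., Overton, M.L.: Nonsmooth optimization via quasi-Newton methods. Math. Program. **141**, 135–163 (2013)
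9. Li, D.H., Fukushima, M.: On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. SIAM J. Optim. **11**, 1054–1064 (2001)
10. Liu, B., Wang, Z., Wen, Z., Yuan, Y., Zhang, L.: On the nonconvergence of the DFP method. arXiv:2608.21708 (2026)
11. Mascarenhas, W.F.: The BFGS method with exact line searches fails for non-convex objective functions. Math. Program. **99**, 49–61 (2004)
12. Mascarenhas, W.F.: The divergence of the BFGS and Gauss Newton methods. Math. Program. **147**, 253–276 (2014)
13. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs (1967)
14. Moore, C.: Unpredictability and undecidability in dynamical systems. Phys. Rev. Lett. **64**, 2354–2357 (1990)
15. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
16. Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM-AMS Proceedings, vol. IX, pp. 53–72 (1976)
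17. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis, Lecture Notes in Math. 1066, pp. 122–141. Springer, Berlin (1984)
18. Powell, M.J.D.: On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables. Math. Program. **87**, 281–301 (2000)
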